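# Wave equation of sub-Lorentzian structures on the Martinet distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave operator of a flat sub-Lorentzian structure on the Martinet distribution has a unique ultradistribution fundamental solution supported in the causal future of the origin. It is a distribution if and only if the abnormal line is not timelike. In the timelike case it fails to be a distribution exactly on the closure of the set where the sub-Lorentzian distance from the origin jumps. The critical Gevrey order is 3, and the size of the jump gives the upper growth rate of its partial Fourier transform. Retarded fundamental solutions in distributions also fail to exist, even locally, for every smooth sub-Lorentzian structure with growth vector (2,3,5), and at some point of every smooth bracket generating rank two structure in dimension three whose distance is not lower semicontinuous.

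## 1 Introduction

In Lorentzian geometry the causal future of a point carries the retarded fundamental solution of the wave operator, and locally this solution always exists as a distribution [1]. A sub-Lorentzian structure also has causal futures and a wave operator, the difference of squares of an orthonormal frame. Fundamental solutions of such operators have been studied on Heisenberg and pseudo $H$-type groups [2, 12].

Sachkov [17] solved two flat sub-Lorentzian problems on the Martinet distribution; for earlier work on Martinet structures see [8]. His first problem has features with no smooth Lorentzian analogue. Some longest curves are first timelike and then lightlike, and the distance jumps on the surface $S$ formed by their endpoints.

We ask what happens to a wave when it reaches this surface. As far as we know, the question has not been considered. The answer is that the retarded fundamental solution $G$ ceases to be a distribution on $S$, and nowhere else. Moreover, its Fourier transform in $z$ recovers the jump of the distance $d$:

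$$
\limsup_{\zeta\to+\infty}\zeta^{-1/3}\log|\widehat G(x,y,\zeta)|=\gamma\, d\bigl(q_0,(x,y,|x|^3/6)\bigr),\qquad |x|<y,
$$

where $\gamma>0$ is a constant. We also prove that the obstruction survives in non-flat structures and in higher dimensions.

These operators are hyperbolic with double characteristics [9, 10, 14]. The closest nonexistence results known to us are those of Bernardi and Nishitani [3, 4], who derive ill-posedness of model operators from zeros of Stokes multipliers. There, and in the study of transitions in [13], the symplectic form has constant rank on the double characteristic manifold. In our case its rank drops on the Martinet plane. A complex rotation turns our stationary equation into the eigenvalue problem used by Pham The Lai and Robert [16] and by Christ [5] to disprove analytic hypoellipticity of sub-Laplacians. Complex frequencies of Klein–Gordon equations in deep potential wells go back to [18].

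Section 2 contains the definitions and the construction of $G$. Section 3 treats the first problem and ends with the main result, Theorem 1. Section 4 deals with the two remaining flat structures, and Section 5 with non-flat ones. The results are compared in Section 6.

## 2 Sub-Lorentzian geometry and wave operators

### 2.1 Definitions

All sub-Lorentzian structures $(\Delta,g)$ below are smooth, time-oriented and of rank two. A causal curve is a future directed nonspacelike Lipschitzian curve. The set reached from $q$ by causal curves inside $U$ is denoted $J^+(q,U)$. The distance $d(q,q')$ is the supremum of lengths of causal curves from $q$ to $q'$, and is zero if there are none.

Let $X,Y$ be a local orthonormal frame with $Y$ timelike. A *wave operator* is an operator

$$
P=Y^2-X^2+b_1X+b_2Y+b_0
$$

with smooth coefficients $b_j$. This class does not depend on the frame and is closed under transposition. It contains the divergence of the horizontal gradient, up to sign, for any smooth volume.

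We say that $P$ has a *retarded fundamental solution at $q$* if $q$ has arbitrarily small neighbourhoods $U$ with a distribution $E\in\mathcal D'(U)$ such that

$$
PE=\delta_q,\qquad \operatorname{supp}E\subset\operatorname{cl}J^+(q,U).
$$

For $s>1$, let $\mathcal D_s$ be the space of test functions satisfying $|\partial^\alpha\psi|\le Ch^{|\alpha|}\alpha!^s$ for some $C,h$. Its dual $\mathcal D'_s$ is the space of Gevrey ultradistributions of order $s$. It contains $\mathcal D'$ and decreases as $s$ grows. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

### 2.2 Flat structures

On $\mathbb R^3$ let

$$
X_1=\partial_x,\qquad X_2=\partial_y+\frac{x^2}{2}\partial_z,\qquad q_0=(0,0,0).
$$

A structure on $\Delta=\operatorname{span}(X_1,X_2)$ is *flat* if its metric is constant in this frame. The maps $(x,y,z)\mapsto(ax,\,by+cx,\,a^2bz+a^2cx^3/6)$, $ab\ne0$, send $X_1,X_2$ to $aX_1+cX_2,\ bX_2$. So there are three flat structures, according to the causal type of the abnormal line $x=z=0$.

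| Problem | Abnormal line | Null frame $Y_+,Y_-$ | Wave operator $\Box$ |
|---|---|---|---|
| first | timelike | $X_2\pm X_1$ | $X_2^2-X_1^2$ |
| second | spacelike | $X_1\pm X_2$ | $X_1^2-X_2^2$ |
| third | lightlike | $X_1,\ X_2$ | $\frac12(X_1X_2+X_2X_1)$ |

The first two are those of [17]. Let $\mathcal A$ be the closure of the causal future of $q_0$. Let $u_\pm$ be the linear functions of $(x,y)$ dual to $Y_\pm$. Replacing $\partial_z$ by $i\zeta$ in $\Box$ gives a strictly hyperbolic operator $\Box^\zeta$ in the plane.

**Proposition 1.** *Let $1<s<2$. For each flat structure there is a unique $G\in\mathcal D'_s(\mathbb R^3)$ with $\Box G=\delta_{q_0}$ and $\operatorname{supp}G\subset\mathcal A$. It is real and independent of $s$. The transform*

$$
\widehat G(x,y,\zeta)=\int e^{-i\zeta z}G\,dz
$$

*is continuous on $\{u_\pm\ge0\}$. For each $\zeta$ it is the only fundamental solution of $\Box^\zeta$ supported in $\{u_++u_-\ge0\}$.*

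*Proof.* We have $\Box=Y_+Y_--cx\partial_z$ for a constant $c$. For a measure $\mu$ on $\mathcal A$ put $I_\pm\mu=\int_0^\infty(e^{tY_\pm})_*\mu\,dt$. This is a measure on $\mathcal A$, and $Y_\pm I_\pm\mu=\mu$. Define

$$
\mu_0=I_-I_+\delta_{q_0},\qquad \mu_{j+1}=I_-I_+(cx\mu_j),\qquad G=\sum_{j\ge0}\partial_z^j\mu_j .
$$

By induction, on bounded sets the projection of $|\mu_j|$ to the plane has density at most $C^{j+1}(u_+u_-)^j/j!^2$. Hence the series converges in $\mathcal D_s'$, and its transform converges locally uniformly. Since $\partial_z$ commutes with $Y_\pm$ and $x$, we get $\Box G=\delta_{q_0}$.

By Riemann's formula, the transposed equation for $\Box^\zeta$ with right-hand side $\psi\in\mathcal D_s$ has a Gevrey solution supported in the past of $\operatorname{supp}\psi$. Duality gives uniqueness in the plane. The projection of $\mathcal A$ to the plane is proper, so every competitor of $G$ has a Fourier transform in $z$. Uniqueness of $G$ follows. ∎

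## 3 The first problem

### 3.1 Problem statement

Along a causal curve $\dot z\ge x^2|\dot x|/2$. Thus $z\ge|x|^3/6$ on $\mathcal A$, with equality exactly on

$$
S=\{z=|x|^3/6,\ |x|\le y\}.
$$

This is the surface $S_3\cup S_4$ of [17]. A point of $S$ is reached only by following the abnormal line and then one lightlike ray. Therefore

$$
d(q_0,q)=y-|x|,\qquad q\in S. \tag{3.1}
$$

By [17], the function $d(q_0,\cdot)$ is continuous on $\mathcal A$ and vanishes on $\partial\mathcal A\setminus S$. So $S$ is the closure of its set of discontinuities in $\mathbb R^3$. Our task is to describe $G$ near $S$ and away from it.

### 3.2 Stationary equation

This section needs only $m=2$, but Section 5 needs other integers $m\ge2$. Put

$$
V=\frac{x^m}{m},\qquad k=\omega-V,\qquad \xi=\int_0^xk\,dx,
$$

and consider the equation

$$
\phi''+k^2\phi=0. \tag{3.2}
$$

By Sibuya's theorem [19, Ch. 2], it has a solution $\phi(x,\omega)$, entire in both variables, with

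$$
\phi\sim(-k)^{-1/2}e^{i\xi},\qquad \phi'\sim ik\phi
$$

as $x\to\infty$ in closed subsectors of $-\frac{2\pi}{m+1}<\arg x<\frac{\pi}{m+1}$. Here $(-k)^{-1/2}\sim\sqrt m\,x^{-m/2}$. Denote

$$
D(\omega)=\phi(0,\omega),\qquad N(\omega)=\phi'(0,\omega).
$$

We use the Liouville–Green estimate [15, Ch. 6] in the following form.

**Lemma 1.** *Let a path from $x$ to infinity avoid the zeros of $k$ and have limit direction in $[-\frac{\pi}{m+1},0]$. Let $\operatorname{Im}\xi$ increase to $+\infty$ along it. Put*

$$
Q=\frac{k''}{2k^3}-\frac{3k'^2}{4k^4},\qquad \varepsilon=\int|Q|\,|d\xi|,
$$

*and suppose that $\varepsilon\le1$. Then, with the root continued from infinity,*

$$
\phi(x)=(-k)^{-1/2}e^{i\xi}(1+O(\varepsilon)),\qquad
\phi'(x)=ik(-k)^{-1/2}e^{i\xi}\bigl(1+O(\varepsilon+|k'/k^2|)\bigr).
$$

*Proof.* The function $(-k)^{-1/2}e^{i\xi}h$ solves (3.2) if $h_{\xi\xi}+2ih_\xi=Qh$. The Volterra equation

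$$
h(\xi)=1+\int_\xi^\infty\frac{e^{2i(\eta-\xi)}-1}{2i}\,Qh\,d\eta
$$

gives a solution with $|h-1|,|h_\xi|\le e^\varepsilon-1$. The Wronskian of the resulting function with $\phi$ is $O(e^{2i\xi})$, hence zero. The two normalizations agree. ∎

**Lemma 2.** *Let $\beta=\pi/(8m+8)$. There are constants $C_0,C,n$ with the following properties.*

1. *If $|x|\ge x_1:=C_0\langle\omega\rangle^{1/m}$ and $|\arg x|\le\beta$, then the formulas of Lemma 1 hold with errors $O(|x|^{-m-1})$, uniformly in $\omega$.*
2. *If $\operatorname{Im}\omega\ge0$ and $0\le\arg x\le\beta$, then*
$$
|e^{-i\xi}\phi(x,\omega)|\le C\langle\omega\rangle^ne^{C\langle\omega\rangle\operatorname{Im}x},\qquad |D(\omega)|+|N(\omega)|\le C\langle\omega\rangle^n.
$$
3. *The function $e^{x\operatorname{Im}\omega}(|\phi|+|\phi'|)$ is polynomially bounded in $x\in\mathbb R$, locally uniformly in $\operatorname{Im}\omega>0$.*
4. *On each ray $\arg\omega=\theta\in(0,\pi)$ we have $N/D\sim i\omega$ and $|N|\sim|\omega|^{1/2}$ as $\omega\to\infty$.*

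*Proof.* (1) For $|x|\ge x_1/2$ and large $C_0$ we have $\xi=-\frac{x^{m+1}}{m(m+1)}(1+O(C_0^{-m}))$ and $|Q|\le C|\xi|^{-2}$. Take the path on which $\xi$ moves vertically upwards. It starts with $|\arg\xi-\pi|\le\pi/4$, so $|\xi|$ stays above $1/\sqrt2$ times its initial value. Its limit direction is $-\pi/(2m+2)$, and $\varepsilon=O(|x|^{-m-1})$.

(2) By item (1) we may assume $|x|\le x_1$. First let $x$ be real. Put $r=1/x_1$, $\kappa=k+ir$ and $p_\pm=e^{-i\xi}(\phi'\pm i\kappa\phi)$. Then

$$
p_\pm'=i(\pm\kappa-k)p_\pm+\frac{\kappa^2-k^2\pm ik'}{2i\kappa}(p_+-p_-).
$$

The coefficients $i(\pm\kappa-k)$ have real parts at least $-r$, and $|k|\le|\kappa|$. Hence $p=|p_+|+|p_-|$ satisfies

$$
-p'\le(3r+|k'/\kappa|)\,p.
$$

Since $\operatorname{Re}k$ is monotone and $\operatorname{Im}\kappa\ge r$, we have $\int_0^{x_1}|k'/\kappa|\,dx\le C\log(2\langle\omega\rangle)$. Starting from $x_1$, we obtain polynomial bounds in $\omega$ for $e^{-i\xi}\phi$ and $e^{-i\xi}\phi'$ on $[0,x_1]$. For complex $x$, apply Gronwall's inequality on the segment from $\operatorname{Re}x$ to $x$, where $|k|\le C\langle\omega\rangle$.

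(3) For $x\ge x_1$ use item (1). For $x<x_1$ repeat the preceding computation with $r=0$. Now $\int_x^{x_1}|k'/k|\le C\log(2\langle x\rangle)$.

(4) Apply Lemma 1 to the positive real axis. There $|k|\ge c_\theta(|\omega|+x^m)$, so $\varepsilon=O(|\omega|^{-1-1/m})$. Moreover, $k'(0)=0$. ∎

### 3.3 Growing modes

Existence of eigenvalues for the rotated problem is known [5, 16]. We need an even eigenfunction with frequency in a prescribed half-plane, and we give a direct proof.

**Proposition 2.** *The function $N$ has a zero in the half-plane $\operatorname{Im}\omega>0$.*

*Proof.* For real $\omega$ the quantity $\operatorname{Im}(\bar\phi\phi')$ does not depend on $x\in\mathbb R$, and it equals $-1$ at $+\infty$. Hence

$$
|DN|\ge1,\qquad \operatorname{Im}(D/N)>0,\qquad \omega\in\mathbb R. \tag{3.3}
$$

Suppose that $N$ has no zeros in the upper half-plane. By Lemma 2(2), the function $u=\log(C|\omega+i|^n/|N|)$ is nonnegative and harmonic there for a suitable $C$, and it is continuous up to the boundary. So it is the Poisson integral of its boundary values plus $c\operatorname{Im}\omega$. Lemma 2(4) gives $c=0$. By (3.3),

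$$
u\le2\log(C|\omega+i|^n)
$$

on the real axis, and therefore in the whole half-plane. Thus $D/N$ is polynomially bounded.

The function $e^{iD/N}$ has finite order. It is bounded by $1$ on the real axis, and it is bounded on every ray by Lemma 2(4). The Phragmén–Lindelöf principle in finitely many narrow sectors shows that it is bounded, and then that it is bounded by $1$. So $\operatorname{Im}(D/N)\ge0$ everywhere. This contradicts $D/N\sim1/(i\omega)$ on the ray $\arg\omega=\pi/4$. ∎

For the rest of Section 3 let $m=2$, and put

$$
a(x,\omega)=-\frac{e^{-i\xi}\phi(x,\omega)}{2N(\omega)},\qquad
\Omega=\{\operatorname{Im}\omega\ge R\langle\omega\rangle^{-1/2}\}.
$$

**Lemma 3.** *If $R$ is large, then for $\omega\in\Omega$ we have $|N|\ge\frac12|\omega|^{1/2}$ and*

$$
a(x,\omega)=\frac{i}{2\omega}\left(1+O\Bigl(\frac{1}{|\omega|^{1/2}\operatorname{Im}\omega}+\frac{x^2}{|\omega|}\Bigr)\right),\qquad 0\le x\le\tfrac12|\omega|^{1/2}.
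$$

*Proof.* Put $\theta=\arg\omega$, $x=\sqrt{2\omega}\,\tau$, $\Lambda=\omega\sqrt{2\omega}$ and $\sigma=\tau-\tau^3/3$. Then

$$
\xi=\Lambda\sigma,\qquad Q=-\frac{1+2\tau^2}{\Lambda^2(1-\tau^2)^4},\qquad \sigma-\frac23=-\frac{(\tau-1)^2(\tau+2)}{3}.
$$

Hence $|Q|\le C|\Lambda|^{-2}|\sigma-2/3|^{-2}$ for $\operatorname{Re}\tau\ge0$. By boundary correspondence, $\sigma$ maps the fourth quadrant conformally onto $\{-\pi/2<\arg\sigma<\pi\}\setminus(0,2/3]$.

For the given $x$ we have $\tau=|\tau|e^{-i\theta/2}$ with $|\tau|\le1/\sqrt8$. So $\sigma(\tau)$ lies in the closed fourth quadrant and $|\sigma(\tau)|<1/2$. Take the path which corresponds to the ray $\sigma(\tau)+e^{-i\theta/2}\mathbb R_+$. On it $\xi$ moves in the direction $e^{i\theta}$, and $\arg x$ tends to $(\theta-\pi)/3$. Thus the path is admissible in Lemma 1. The ray stays at distance at least $c\theta$ from $2/3$, so

$$
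\varepsilon\le\frac{C}{|\Lambda|\theta}\le\frac{C}{|\omega|^{1/2}\operatorname{Im}\omega}\le\frac{C'}{R}.
$$

Apply Lemma 1 at $x$ and at $0$. In both cases the root of $k=\omega(1-\tau^2)$ is the same branch on the quadrant. This gives the bound for $N$ and $a=\frac{i}{2\omega}(1-\tau^2)^{-1/2}(1+O(\varepsilon))$. ∎

In particular, $N$ has finitely many zeros in each half-plane $\operatorname{Im}\omega\ge b>0$. Together with Proposition 2, this allows us to define

$$
\gamma=\max\{\operatorname{Im}\omega\mid N(\omega)=0\}\in(0,\infty).
$$

### 3.4 Integral representation

For $x\ge0$ and $b>\gamma$ put

$$
F(x,t)=\frac1{2\pi}\int_{\operatorname{Im}\omega=b}e^{-i\omega t}a(x,\omega)\,d\omega,
$$

understood as a distribution in $t$.

**Proposition 3.**

1. *For $\rho>0$,*
$$
\widehat G(x,y,\rho^3)=e^{-i\rho^3|x|^3/6}\,F\bigl(\rho|x|,\rho(y-|x|)\bigr). \tag{3.4}
$$
2. *For some $n_1$ and all $t>0$ we have $|F(x,t)|\le C\langle x\rangle^{n_1}e^{bt}$.*
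3. *There are an integer $\nu\ge0$ and nonzero finite sums $T,T_0$ of the form $\sum c_je^{-i\mu_jt}$, $\mu_j\in\mathbb R$, such that as $t\to+\infty$*
$$
F(0,t)=t^\nu e^{\gamma t}(T_0(t)+o(1)),\qquad F(x,t)=x^{-1}t^\nu e^{\gamma t}(T(t)+o(1)).
$$
*The second formula is uniform for $x/t$ in compact subsets of $(0,\infty)$.*

*Proof.* (1) By scaling it suffices to take $\rho=1$. The function $\mathcal G=-\phi(|x|,\omega)/(2N)$ satisfies $-\mathcal G''-k^2\mathcal G=\delta(x)$. So the right-hand side of (3.4), which equals $\frac1{2\pi}\int e^{-i\omega y}\mathcal G\,d\omega$, is a fundamental solution of $\Box^1$. By Lemmas 2(2) and 3, the function $a$ is holomorphic and polynomially bounded in $\operatorname{Im}\omega\ge b$. Hence $F$ vanishes for $t<0$, and Proposition 1 applies.

(2) Let $\omega$ vary in a closed horizontal strip inside the open upper half-plane, away from the zeros of $N$. Then

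$$
\Bigl|a(x,\omega)-\frac i{2\omega}\Bigr|\le C\langle x\rangle^{n_1}\langle\omega\rangle^{-3/2}. \tag{3.5}
$$

Indeed, for large $|\omega|\ge4x^2$ this follows from Lemma 3. For the remaining $\omega$ it follows from Lemma 2(2). The term $i/(2\omega)$ contributes $1/2$ to $F$, and the rest is absolutely integrable.

(3) By (3.5) we may move the contour to a line $\operatorname{Im}\omega=\gamma'$ slightly below $\gamma$:

$$
F(x,t)=-i\sum_{\operatorname{Im}\omega_j=\gamma}\operatorname{Res}_{\omega_j}\bigl(e^{-i\omega t}a(x,\omega)\bigr)+O(\langle x\rangle^{n_1}e^{\gamma't}).
$$

Let $\nu+1$ be the largest multiplicity of the zeros $\omega_j$. For $x=0$ the numerator of $a$ is $D$, and $D(\omega_j)\ne0$ since $\phi\not\equiv0$. For $x\to+\infty$, Lemma 2(1) gives $e^{-i\xi}\phi=\sqrt2\,x^{-1}(1+O(x^{-2}))$ locally uniformly in $\omega$. In both cases the zeros of multiplicity $\nu+1$ produce the stated leading term. ∎

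### 3.5 Fundamental solution and sub-Lorentzian distance

**Theorem 1.** *The fundamental solution $G$ of the first problem has the following properties.*

1. *It belongs to $\mathcal D_s'(\mathbb R^3)$ for all $1<s<3$.*
2. *It is a distribution of finite order in $\mathbb R^3\setminus S$.*
3. *It does not belong to $\mathcal D_3'$, and so is not a distribution, in any neighbourhood of any point of $S$.*
4. *If $|x|<y$, then*
$$
\limsup_{\zeta\to+\infty}\zeta^{-1/3}\log|\widehat G(x,y,\zeta)|=\gamma\,d\bigl(q_0,(x,y,|x|^3/6)\bigr).
$$

*Proof.* Write $t=y-|x|$ and $w=z-|x|^3/6$.

(1) Since $G$ is real, Proposition 3 gives $|\widehat G|\le Ce^{C|\zeta|^{1/3}}$ locally uniformly in $(x,y)$. The Fourier transform in $z$ of a function in $\mathcal D_s$ is $O(e^{-c|\zeta|^{1/s}})$.

(2) Points outside $S$ with $w\le0$ do not belong to $\mathcal A$. So fix a compact set $K\subset\{w\ge w_0\}$ with $w_0>0$, and let $\psi\in\mathcal D_s$, $s<2$, be real and supported in $K$. In Parseval's formula for $\langle G,\psi\rangle$ the frequencies $|\zeta|\le1$ contribute $O(\sup|\psi|)$. By (3.4), the other frequencies contribute

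$$
\frac{3}{2\pi^2}\operatorname{Re}\int_1^\infty\rho^2\,d\rho\int_{\operatorname{Im}\omega=b}I(\rho,\omega)\,d\omega,\qquad
I=\int e^{i\rho^3w-i\rho\omega t}a(\rho|x|,\omega)\,\psi\,dq .
$$

Take $b\ge R$. The function $I$ is entire in $\rho$ and holomorphic in $\omega\in\Omega$. Integration by parts in $y$ replaces $\psi$ by $(i\rho\omega)^{-L}\partial_y^L\psi$ for any $L$. Integration in $z$ gives a factor $O(e^{-c|\rho|^{3/s}})$ for $0\le\arg\rho\le\beta$. By Lemma 2(2), the other factors grow at most exponentially in $|\rho|$. These bounds justify the following three steps.

a) Move the $\omega$-contour down to the curve

$$
\Gamma=\{\operatorname{Im}\omega=R\langle\operatorname{Re}\omega\rangle^{-1/2}\}\subset\Omega.
$$

b) Change the order of integration.

c) For each $\omega\in\Gamma$ replace the $\rho$-contour by

$$
[1,\rho_0]\cup(\rho_0+e^{i\beta}\mathbb R_+),\qquad \rho_0=A\langle\omega\rangle^{1/2},\quad A\ge1.
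$$

On the new contour $\operatorname{Im}\rho^3\ge2\rho_0^2\operatorname{Im}\rho$ and $\operatorname{Re}\rho\le\rho_0+C\operatorname{Im}\rho$. Lemmas 2(2) and 3 give, on $K$,

$$
\bigl|e^{i\rho^3w-i\rho\omega t}a(\rho|x|,\omega)\bigr|\le C\langle\omega\rangle^n\exp\bigl\{(C-2w_0A^2)\langle\omega\rangle\operatorname{Im}\rho+C\rho_0\operatorname{Im}\omega\bigr\},
$$

with $C$ independent of $A$. Fix $A$ so that $2w_0A^2\ge C$. The product $\rho_0\operatorname{Im}\omega$ is bounded on $\Gamma$, so the exponential is bounded. Hence

$$
|I|\le C\langle\omega\rangle^n|\rho\omega|^{-L}\sup|\partial_y^L\psi|.
$$

For $L=n+4$ the double integral converges absolutely, and $|\langle G,\psi\rangle|\le C_K\|\psi\|_{C^L}$.

(3) The set of points with the stated property is closed and symmetric in $x$. So it suffices to consider points of $S$ with $x>0$ and $t>0$. Suppose that $G\in\mathcal D_3'$ near such a point. By item (2), $G\in\mathcal D'_3(U\times\mathbb R_w)$ for a small disc $U$ in the $(x,t)$-plane, on which $x\ge x_0>0$ and $t\ge t_0>0$.

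Choose $0\ne\psi\in\mathcal D_2(U)$ with $\psi\ge0$. Choose $\chi\in\mathcal D_2(\mathbb R)$ equal to $1$ near the $w$-projection of the part of $\mathcal A$ over $U$. Let $c_1e^{-i\mu_1t}$ be a nonzero term of $T$, and put

$$
\Psi_\rho=\psi(x,t)\chi(w)\exp\{-i\rho^3w-\gamma\rho(t-t_0)+i\mu_1\rho t\}.
$$

The exponential has modulus at most $1$ on $U\times\mathbb R$, and each differentiation of it costs at most $C\rho^3$. So for all large $h$,

$$
|\langle G,\Psi_\rho\rangle|\le C_h\sup_\alpha\frac{\sup|\partial^\alpha\Psi_\rho|}{h^{|\alpha|}\alpha!^3}\le C_h'e^{C\rho h^{-1/3}}.
$$

On the other hand, Proposition 3 and the Riemann–Lebesgue lemma give

$$
\langle G,\Psi_\rho\rangle=\rho^{\nu-1}e^{\gamma t_0\rho}\Bigl(c_1\int x^{-1}t^\nu\psi\,dx\,dt+o(1)\Bigr).
$$

These two statements are incompatible when $Ch^{-1/3}<\gamma t_0$.

(4) A nonzero trigonometric sum is bounded and does not tend to zero. By Proposition 3 the upper limit equals $\gamma(y-|x|)$. Now use (3.1). ∎

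## 4 The second and the third problems

**Theorem 2.**

1. *In the second problem $G$ is a distribution in $\mathbb R^3$.*
2. *In the third problem $G$ is the locally integrable function*
$$
G=\frac{1}{\pi\sqrt{z\,(x^2y/2-z)}}\quad\text{for } x,y>0,\ 0<z<x^2y/2,
$$
*extended by zero.*

*Proof.* (1) We use the energy method for coefficients depending only on time, as in [6]. The Fourier transform in $(y,z)$ turns $\Box$ into $\partial_x^2+k^2$, where $k=\eta+\zeta x^2/2$. Let $v''+k^2v=0$, $v(0)=0$, $v'(0)=1$. The energy $e=v'^2+(1+k^2)v^2$ satisfies

$$
e'\le\bigl(1+|(\log(1+k^2))'|\bigr)e.
$$

Since $k$ is monotone for $x\ge0$, we get $e(x)\le e^x(1+\max_{[0,x]}k^2)^2$. Thus $1_{x>0}\,v$ is polynomially bounded in $(\eta,\zeta)$, locally uniformly in $x$. By Proposition 1, its inverse transform in $\eta$ is $\widehat G$. Hence $G$ is a distribution.

(2) Here $\Box^\zeta=(\partial_y+i\zeta x^2/2)\partial_x+i\zeta x/2$. Put $p=-i\zeta x^2y/2$. The function $1_{x,y>0}f(p)$ is a fundamental solution if

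$$
pf''+(1-p)f'-f/2=0,\qquad f(0)=1.
$$

This Kummer equation is solved by $f(p)=\pi^{-1}\int_0^1e^{pt}(t(1-t))^{-1/2}dt$. So $\widehat G$ is the transform of the stated function. ∎

In both cases, restriction of $G$ to the small boxes $|u_\pm|,|z|<r$ gives a retarded fundamental solution at $q_0$.

## 5 Non-flat structures

### 5.1 Normal coordinates

Let $q\in M$, and let $X_1,X_2$ now be any orthonormal frame near $q$ with $X_2$ future timelike. Take a submanifold through $q$ transversal to $\Delta_q$, of codimension two, with coordinates $w=(z,w')$. In the coordinates $(x,y,w)\mapsto e^{xX_1}e^{yX_2}(w)$ centred at $q$ we have

$$
X_1=\partial_x,\qquad X_2=\partial_y+xZ \tag{5.1}
$$

for a smooth vector field $Z$. Put $f=dz(Z)$.

We call $q$ a *timelike point of type $m$* if the frame and coordinates can be chosen so that

$$
f(x,y,0)=\frac{x^{m-1}}m+O\bigl((|x|+|y|)^m\bigr). \tag{5.2}
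$$

When $\dim M>3$ we use this notion only for $m=2$.

**Proposition 4.** *At a timelike point of even type no wave operator has a retarded fundamental solution.*

*Proof.* We follow the classical scheme of contradicting an a priori estimate by asymptotic solutions, cf. [10].

a) Suppose that $E$ is such a solution. Near $q$ the coordinate $y$ does not decrease along causal curves, so $\operatorname{supp}E\subset\{y\ge0\}$. A distribution of order $r$ supported in a compact convex set is bounded by the $C^r$-norm on that set [11, Th. 2.3.10]. Hence, for some $r$ and all test functions $u$ supported near $q$,

$$
|u(q)|=|\langle E,{}^tPu\rangle|\le C\|{}^tPu\|_{C^r(\{y\ge0\})}. \tag{5.3}
$$

b) Substitute

$$
(x,y,w)=(\varepsilon^2\bar x,\ \varepsilon^2\bar y,\ \varepsilon^{2m-1}\bar w),\qquad u=e^{-iz/\varepsilon^{2m+2}}\bar u,
$$

and drop the bars. Then $\varepsilon^2X_1$ becomes $\partial_x$. By (5.2), $\varepsilon^2X_2$ becomes $\partial_y-iV+O(\varepsilon)$. The $w'$-components of $X_2$ occur only for $m=2$, and they contribute $O(\varepsilon)$.

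So $\varepsilon^4\,{}^tP$ becomes an operator $L_\varepsilon$ with Taylor expansion $\sum\varepsilon^jL_j$. The $L_j$ have polynomial coefficients, and

$$
L_0=(\partial_y-iV)^2-\partial_x^2.
$$

For $|x|+|y|\le C/\varepsilon$ and bounded $w$, the coefficients of the remainder of order $J$, and their derivatives, are bounded by $\varepsilon^{J+1}$ times polynomials.

c) By Proposition 2, choose $\omega_0$ with $N(\omega_0)=0$ and $\operatorname{Im}\omega_0>0$. Let $\mathcal F$ be the span of the functions

$$
e^{i\omega_0y}y^lv(x)\chi(w),\qquad l\ge0,\quad v\in\mathcal S(\mathbb R),\quad \chi\in C_0^\infty.
$$

All $L_j$ preserve $\mathcal F$. We claim that $L_0\mathcal F=\mathcal F$.

We have $L_0(e^{i\omega y}v)=e^{i\omega y}H(\omega)v$, where $H(\omega)=-\partial_x^2-k^2$. Since $m$ is even, $H(\omega)$ has a right inverse $K(\omega)$ with kernel

$$
-\frac{\phi(\max(x,x'),\omega)\,\phi(-\min(x,x'),\omega)}{2D(\omega)N(\omega)}.
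$$

By Lemma 2(3), the numerator and its first derivatives are bounded by a polynomial times $e^{-|x-x'|\operatorname{Im}\omega}$. Higher derivatives of $K(\omega)v$ are controlled by the equation. So $K(\omega)v$ is a meromorphic function near $\omega_0$ with values in $\mathcal S(\mathbb R)$. The function

$$
l!\,\operatorname{Res}_{\omega_0}\frac{e^{i\omega y}K(\omega)v}{(\omega-\omega_0)^{l+1}}\;\chi(w)
$$

belongs to $\mathcal F$, and $L_0$ maps it to $(iy)^le^{i\omega_0y}v\chi$. This proves the claim.

d) The function $\phi(\cdot,\omega_0)$ is even, so it belongs to $\mathcal S(\mathbb R)$ by Lemma 2(3). Put $u_0=e^{i\omega_0y}\phi(x,\omega_0)\chi(w)$ with $\chi(0)=1$. Then $L_0u_0=0$ and $u_0(0)=D(\omega_0)\ne0$. Solve successively

$$
L_0u_j=-\sum_{i=1}^jL_iu_{j-i},\qquad u_j\in\mathcal F.
$$

Let $\vartheta\in C_0^\infty(\mathbb R^2)$ equal $1$ near the origin, and take

$$
\bar u=\vartheta(\varepsilon x,\varepsilon y)\sum_{j\le J}\varepsilon^ju_j.
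$$

Functions in $\mathcal F$ decrease rapidly in the half-space $y\ge0$. So $L_\varepsilon\bar u=O(\varepsilon^{J+1})$ there, with all derivatives. In the original coordinates the support of $u$ shrinks to $q$, and each derivative costs at most $C\varepsilon^{-2m-2}$. Thus (5.3) gives

$$
|D(\omega_0)+O(\varepsilon)|\le C\varepsilon^{J-3-(2m+2)r},
$$

which is false for large $J$ and small $\varepsilon$. ∎

### 5.2 Structures of any dimension

Let $\Delta^j_q$ be the span at $q$ of the brackets of horizontal fields of length at most $j$. The formula

$$
\Theta_q(X(q))=[X,[X_1,X_2]](q)\bmod\Delta_q^2
$$

defines a linear map of $\Delta_q$ onto $\Delta^3_q/\Delta^2_q$. A change of frame multiplies it by a nonzero number.

**Theorem 3.** *Suppose that one of the following conditions holds:*

1. $\dim\Delta_q^3/\Delta_q^2=2$;
2. $\dim\Delta_q^3/\Delta_q^2=1$, *and the line $\ker\Theta_q$ is timelike.*

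*Then no wave operator has a retarded fundamental solution at $q$.*

*Proof.* In case (1) take any frame. In case (2) take one with $X_2(q)\in\ker\Theta_q$. Put $X_3=[X_1,X_2]$. In both cases there is a covector $\lambda$ annihilating $\Delta_q^2$ such that

$$
\lambda([X_2,X_3])=0,\qquad \lambda([X_1,X_3])=1.
$$

Choose $w$ so that $dz=\lambda$ at $q$. By (5.1), $X_3=Z+x\partial_xZ$. The three conditions on $X_3$ give successively $f(0)=0$, $f_y(0)=0$ and $2f_x(0)=1$. So $q$ is a timelike point of type 2, and Proposition 4 applies. ∎

Condition (1) holds for every Lorentzian metric on a distribution with growth vector $(2,3,5,\dots)$. Condition (2) holds for Engel structures, and at Martinet points, whenever the abnormal direction is timelike. Combined with Theorem 2, this gives the following.

**Corollary 1.** *The operator $\Box$ of a flat structure on the Martinet distribution has a retarded fundamental solution at $q_0$ if and only if the abnormal line is not timelike.*

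### 5.3 Sub-Lorentzian distance in dimension three

**Theorem 4.** *Let $\dim M=3$ and let $\Delta$ be bracket generating. If $d$ is not lower semicontinuous on $M\times M$, then there is a point at which no wave operator has a retarded fundamental solution.*

*Proof.* a) There is a causal curve $q(\cdot)$ from some $p_0$ to some $p_1$ whose length $l$ satisfies

$$
l>\liminf_{(p_0',p_1')\to(p_0,p_1)}d(p_0',p_1')\ge0. \tag{5.4}
$$

Let $m(p)+1$ be the least $j$ with $\Delta^j_p=T_pM$. The interior times at which $\dot q$ exists and is future timelike form a set of positive measure. Divide this set according to the value of $m(q(t))$. One of the parts is uncountable, so it contains a non-isolated point. Let this point be $t=0$, and put $m=m(q(0))$. After rescaling time, choose the frame with $X_2(q(0))=\dot q(0)$ and use the coordinates (5.1).

b) We show that $q(0)$ is a timelike point of type $m$. The distribution is spanned by $\partial_x$ and $Y=\partial_y+A\partial_z$, where $A=xf/(1+x\,dy(Z))$. Put $B=\partial_xA$. Then

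$$
[\partial_x,Y]=B\partial_z,\qquad [\partial_x,h\partial_z]=h_x\partial_z,\qquad [Y,h\partial_z]=(Yh-A_zh)\partial_z.
$$

So $m(p)-1$ is the least order of a derivative of $B$ along $\partial_x,Y$ which is nonzero at $p$.

Suppose that $B(x,y,0)$ vanishes at the origin to order at least $j$. Give $x,y,z$ the weights $1,1,j+2$. Since $A=0$ for $x=0$, the field $A\partial_z$ lowers weights by at most one. Hence the horizontal derivatives of $B$ at the origin, up to order $j$, equal the ordinary derivatives of $B(x,y,0)$. It follows that the Taylor series of $B(x,y,0)$ starts with a nonzero form $B_0$ of degree $m-1$.

If $m\ge2$, every horizontal derivative of $B$ of order $m-2$ vanishes at $q(t)$ for a sequence of times $t\to0$, $t\ne0$. Its derivative along $\dot q(0)=Y(0)$ therefore vanishes too. This means $\partial_yB_0=0$. So for every $m\ge1$ we have $B_0=cx^{m-1}$ with $c\ne0$. Rescaling $z$ gives (5.2).

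c) It remains to exclude odd $m$, since Proposition 4 then applies. Let $m$ be odd. Use the rescaled coordinates $(x/\varepsilon,y/\varepsilon,z/\varepsilon^{m+1})$. In them the frame $\varepsilon X_1,\varepsilon X_2$ converges, locally with all derivatives, to

$$
\partial_x,\qquad \partial_y+\frac{x^m}{m}\partial_z.
$$

Along $q(\cdot)$ we have $x=o(t)$, $y=t+o(t)$ and $\dot z=A\dot y$. Gronwall's inequality gives $z=o(|t|^{m+1})$. So the rescaled points $q(\pm\varepsilon)$ tend to $(0,\pm1,0)$.

In the limit structure these two points are joined by the uniformly timelike curve with $x=\frac14\sin\pi y$, $|y|\le1$, because $m$ is odd. The endpoint mapping is a submersion at its control. Indeed, the final $x$ and $y$ can be varied freely, and a compactly supported variation $\chi(y)$ of $x$ changes the final $z$ by $\int x^{m-1}\chi\,dy$. Apply the inverse function theorem with parameters to a three-parameter family of such controls. It shows that, for each small $\varepsilon$, every point close enough to $q(-\varepsilon)$ is joined by a timelike curve to every point close enough to $q(\varepsilon)$.

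Now let $p_0',p_1'$ be close to $p_0,p_1$. Follow the controls of $q(\cdot)$, taken in local orthonormal frames, forward from $p_0'$ until time $-\varepsilon$ and backward from $p_1'$ until time $\varepsilon$. The two arcs have total length $l-O(\varepsilon)$, and their free ends can be joined by a timelike curve. So the lower limit in (5.4) is at least $l-O(\varepsilon)$ for all small $\varepsilon$, a contradiction. ∎

## 6 Conclusion

The wave operators of the two problems of [17] differ only in sign; what changes is the direction of time. For the first problem, unlike the second and the third:

- no retarded fundamental solution exists at the origin, even locally and with any horizontal lower order terms;
- the fundamental solution of $\Box$ exists in Gevrey ultradistributions exactly for orders $s<3$;
- it fails to be a distribution exactly on $S$, the closure of the set of endpoints of the longest curves that change causal type;
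- the jump of the distance is recovered from its growth at high frequency.

By Theorem 4, in dimension three a bracket generating structure with a retarded fundamental solution at every point has lower semicontinuous distance, as a Lorentzian manifold does.

We have proved existence only for the flat structures. In particular, we do not know whether $(\partial_y+x^m\partial_z)^2-\partial_x^2$ has a retarded fundamental solution at the origin for odd $m\ge3$. There the abnormal line is timelike, but the distance is lower semicontinuous.
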